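# Planted lines near the critical density: detection thresholds and the exact overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study detection and reconstruction of a line on $K$ vertices planted in the Erdős–Rényi graph $\mathcal G(n,\lambda/n)$. Massoulié, Stephan and Towsley treated fixed $\lambda\neq1$. We extend their phase diagram to $\lambda=1$ and to $\lambda\to1$, where a phase of partial reconstruction appears.

Suppose that $n^{1/3}\ll K\ll n$ and $(\lambda-1)\sqrt{n/(2K)}\to a$. We prove that the largest expected fraction of the line captured by a $K$-vertex estimate converges to a limit $q(a)$. This limit is given by an explicit recursion on a random cubic tree, and it can be approached in polynomial time. It equals $1$ exactly when $a\le-2$, lies in $(0,1)$ for every finite $a>-2$, and vanishes as $a\to\infty$. At $\lambda=1$ it is exactly $1/2$.

We also locate the detection threshold whenever $\lambda=1+\varepsilon$ converges to a positive finite limit. The threshold is $\ln(|\varepsilon|^3n)/\ln(1/\lambda)+O(1/|\varepsilon|)$ below the critical window $\varepsilon=O(n^{-1/3})$. It has order $n^{1/3}$ inside the window and order $\sqrt{\varepsilon n}$ above it.

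## 1. Introduction

A path on $K$ randomly chosen vertices is added to a sparse random graph of average degree $\lambda$. An observer sees only the union. The observer would like to decide whether the path was added, and to find its vertices.

Massoulié, Stephan and Towsley [MST] introduced this problem and proved the following for fixed $\lambda$. If $\lambda<1$, both tasks are impossible for $K=\ln n/\ln(1/\lambda)-\omega(\ln\ln n)$. Both are easy for $K=\ln n/\ln(1/\lambda)+\omega(1)$, provided $K=o(n/\ln n)$. If $\lambda>1$, the detection threshold has order $\sqrt n$, and reconstruction fails for all $K=o(n)$.

Thus, as $\lambda$ crosses $1$, the detection threshold jumps from $\ln n$ to $\sqrt n$, and the recoverable fraction of a long line jumps from $1$ to $0$. This paper describes both transitions.

Our main contribution concerns reconstruction for $n^{1/3}\ll K\ll n$. The transition takes place in a window of width $\sqrt{K/n}$, much wider than the critical window of the random graph itself. We determine the optimal overlap throughout this window and show that belief propagation approaches it. Almost complete reconstruction ends at $\lambda=1-(1+o(1))\sqrt{8K/n}$. At $\lambda=1$ the optimal overlap is half of the line.

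We also find the detection threshold below, inside and above the critical window. For fixed $\lambda<1$, our results replace the margin $\omega(\ln\ln n)$ of [MST] by $\omega(1)$, and their restriction $K=o(n/\ln n)$ by $K=o(n)$.

Section 2 discusses related work and Section 3 states the results. Section 4 collects preliminary lemmas. Sections 5 and 6 present the arguments for detection and reconstruction, and the Appendix contains the detailed proofs.

## 2. Related work

Besides [MST], the closest work is that of Gaudio, Sandon, Xu and Yang [GSXY]. They plant cycles covering $\delta n$ vertices, with $\delta$ and $\lambda$ fixed. They show that the threshold for almost exact recovery is $\lambda=(\sqrt{2\delta}+\sqrt{1-\delta})^{-2}$, and that it is attained in polynomial time. Expanding this formula at $\delta=0$ predicts our boundary $a=-2$. Their theorem does not cover $K=o(n)$, and it does not determine the overlap above the threshold.

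All-or-nothing transitions for planted subgraphs are studied in [MNSSZ], and the overlap of maximum likelihood for planted matchings in [MMX]. Recent results on detection concern planted matchings and spanning trees [AALRS], and consequences of low-degree bounds in sparse graphs [CL].

Our subcritical threshold is the diameter of the subcritical random graph, found by Łuczak [Lu]. The description of a barely supercritical core as a cubic graph with long edges is developed in [DKLP]. We prove a local version for the planted model, using local weak convergence [AS].

Several ideas come from coding theory and statistical physics. Our recursion is belief propagation for counting circuits [MMS], or equivalently for cycle codes (see [MV]). Its instability is proved by the erasure decomposition of [RSU]. Our vertex inequality expresses concavity of a Bethe entropy, in the spirit of Vontobel [V]. Softening parity constraints corresponds to adding a magnetic field to an Ising model, as in [DM]. The change of measure in Lemma 13 is a form of the planting trick [AC].

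## 3. Model and main results

Throughout, $\lambda=\lambda_n$ converges to a limit in $(0,\infty)$. We write $p=\lambda/n$ and $\varepsilon=\lambda-1$. Under $\mathbb P_0$, the observed graph $G$ is $G_0\sim\mathcal G(n,p)$. Under $\mathbb P_1$, it is $G_0\cup P$, where $P$ is an independent uniform path on $K$ vertices (a *$K$-path*) with vertex set $\mathcal K$. The parameters are known.

**Q1 (Detection).** Detection is *impossible* if $|\mathbb P_1-\mathbb P_0|_{\rm var}\to0$. It is *easy* if some polynomial-time test has both error probabilities tending to zero.

**Q2 (Reconstruction).** An estimator returns a set $\hat{\mathcal K}$ of $K$ vertices. As in [MST], its *overlap* is $\mathbb E_1|\hat{\mathcal K}\cap\mathcal K|$. Let $\mathrm{ov}^*$ be the largest possible overlap. A fraction $q$ is *attained in polynomial time* if, for every $\delta>0$, some randomized polynomial-time estimator has overlap at least $(q-\delta)K$ for large $n$.

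**Theorem 1 (Detection).**

1. Suppose $\varepsilon^3n\to-\infty$, and set $K^*=\ln(|\varepsilon|^3n)/\ln(1/\lambda)$. Detection is impossible if $|\varepsilon|(K-K^*)\to-\infty$, and easy if $|\varepsilon|(K-K^*)\to+\infty$.
2. Suppose $\varepsilon^3n=O(1)$. Detection is impossible if $K\ll n^{1/3}$, and easy if $K\gg n^{1/3}$.
3. Suppose $\varepsilon^3n\to+\infty$. Detection is impossible if $K\ll\sqrt{\varepsilon n}$, and easy if $K\gg\sqrt{\varepsilon n}$.

The reconstruction theorem involves a random tree. For $a\in\mathbb R$, put
$$\rho=a+\sqrt{a^2+1},\qquad \kappa=\rho(\rho^2+3)/3,\qquad\text{so that}\quad 2\rho(\rho-a)=\rho^2+1 .$$
Let $\mathcal T_a$ be the rooted infinite $3$-regular tree in which each edge has a *state* $\sigma_e\in\{0,1\}$ and a *length* $\ell_e$, drawn as follows.

- The three root edges have states $000,110,101,011$ with probabilities proportional to $\rho^2,1,1,1$.
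- Moving away from the root, an edge of state $0$ is followed by $00$ or $11$ with probabilities proportional to $\rho^2,1$. An edge of state $1$ is followed by $01$ or $10$ with equal probabilities.
- Given the states, the lengths are independent exponential variables, of rate $\rho-a$ in state $0$ and rate $\rho$ in state $1$.

Fix a root edge, with state $\sigma$ and length $\ell$, and let $b=\mathbb P(\sigma=1\mid\text{all lengths})$. Recursion (4) below computes $b$. Define
$$q(a)=\min_{0\le\theta\le1}\Big\{\theta+\tfrac{3\kappa}{2}\,\mathbb E\big[\ell\,(b-\theta)^+\big]\Big\},\qquad q(-\infty)=1,\qquad q(+\infty)=0.\tag{1}$$

Our main result is the following.

**Theorem 2 (Reconstruction of long lines).** Suppose $n^{1/3}\ll K\ll n$ and $\varepsilon\sqrt{n/(2K)}\to a\in[-\infty,+\infty]$. Then
$$\mathrm{ov}^*/K\longrightarrow q(a),$$
and $q(a)$ is attained in polynomial time. The function $q$ is continuous and nonincreasing. It satisfies $q(a)=1$ for $a\le-2$, $\ 0<q(a)<1$ for $-2<a<\infty$, and $q(0)=1/2$.

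**Theorem 3 (Reconstruction of short lines).** In each of the three impossible cases of Theorem 1, $\mathrm{ov}^*=o(K)$. In the easy case of Theorem 1(1), if $K=O(n^{1/3})$, a polynomial-time estimator has overlap $K-o(K)$.

| $K\ll n^{1/3}$ | $n^{1/3}\ll K\ll n$ |
|---|---|
| Detection impossible, $\mathrm{ov}^*=o(K)$ | Detection easy, $\mathrm{ov}^*\sim K/2$ |

*Table 1: The critical density $\lambda=1$.*

| $a\le-2$ | $-2<a<+\infty$ | $a=+\infty$ |
|---|---|---|
| Reconstruction succeeds | Partial reconstruction, fraction $q(a)$ | Reconstruction fails |

*Table 2: Lines with $n^{1/3}\ll K\ll n$.*

Up to passing to subsequences, Theorems 2 and 3 determine $\lim\mathrm{ov}^*/K$ for all $K=o(n)$, except inside the detection windows of Theorem 1(1) and 1(2). We do not treat these windows, or lines of linear length.

## 4. Preliminary results

The first lemma is the standard orthogonal expansion of a likelihood ratio. We write $(n)_j=n(n-1)\cdots(n-j+1)$.

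**Lemma 4.** Let $\pi,\pi'$ be random edge sets independent of $G_0$. Let $M,M'$ be the likelihood ratios of $G_0\cup\pi$ and $G_0\cup\pi'$ with respect to $G_0$. Then
$$\mathbb E_0[MM']=\sum_F(1/p-1)^{|F|}\,\mathbb P(F\subset\pi)\,\mathbb P(F\subset\pi'),$$
where $F$ ranges over all edge sets.

**Lemma 5.** Let $\psi_j$ be the probability that a given vertex of $G_0$ starts a path with $j\le n$ edges. If $j|\varepsilon|=O(1)$, then $\psi_j=O(1/j)$. If $\varepsilon\le-n^{-1/3}$ and $j|\varepsilon|\ge1$, then $\psi_j=O(|\varepsilon|\lambda^j)$.

For long lines we use the two scales
$$s=\sqrt{n/(2K)},\qquad N=K/s,\qquad\text{so that}\quad n=2Ns^3 .$$
The hypotheses of Theorem 2 with $a$ finite then read
$$s\to\infty,\qquad N\to\infty,\qquad \varepsilon s\to a\in\mathbb R.\tag{2}$$

Given a graph and a vertex set $S$, call $v\in S$ *dead* if its component is a tree containing no other vertex of $S$. Otherwise call it *alive*.

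**Lemma 6.** Assume (2) and $|S|=K+O(s)$. Let $U_0,U_1\subset S$ be disjoint, with $|U_0|/s\to u\in(0,\infty)$ and $|U_1|=j$ fixed. The probability that, in $G_0$, all of $U_0$ is dead and all of $U_1$ is alive equals $(1+o(1))(\rho/s)^je^{-\rho u}$.

## 5. Proof strategy for detection and short lines

Let $X$ count the $K$-paths in $G$. As shown in [MST], the likelihood ratio is $L=X/\mathbb E_0X$.

### 5.1 Impossibility of detection

Since $|\mathbb P_1-\mathbb P_0|_{\rm var}\le\sqrt{\mathbb E_0L^2-1}$, the negative statements of Theorem 1 follow from the next lemma.

**Lemma 7.** In each of the three impossible cases of Theorem 1, $K=o(\sqrt n)$ and $\mathbb E_0L^2\to1$.

### 5.2 Easiness of detection

Below the critical window we test for a $K$-path. The first moment of $X$ is too large by a factor $|\varepsilon|^{-3}$, which the following bound removes.

**Lemma 8.** If $\varepsilon^3n\to-\infty$ and $K|\varepsilon|\to\infty$, then $\mathbb P_0(X>0)=O(|\varepsilon|^3n\lambda^K)$.

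In the other near-critical cases we use the cycle rank of a component, that is, its number of edges minus its number of vertices plus one. Returns of $P$ to the largest component of $G_0$ raise this rank. Appendix B completes the proofs of Theorems 1 and 3.

## 6. Proof strategy for long lines

We assume (2) in Sections 6.2 and 6.3. The $2$-core of $G$ then looks locally like $\mathcal T_a$, with lengths measured in units of $s$ and with state $1$ marking the line. This gives an algorithm.

The main work is to show that global information gives no advantage. The observer knows, in particular, that the planted object is connected and has exactly $K$ vertices. We show that these constraints contribute only $o(N)$ in relative entropy, and that so small a perturbation cannot move the marginals.

### 6.1 Study of the limit tree

The definition of $\mathcal T_a$ gives
$$\tfrac{3\kappa}2\mathbb E[\ell\sigma]=\tfrac{3\kappa}2\mathbb E[\ell b]=1,\qquad \tfrac{3\kappa}2\mathbb E[\ell]=1+\rho^2.\tag{3}$$
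For an edge $e$ with children $e_1,e_2$, define
$$y_e^{(0)}=1/\rho,\qquad y_e^{(r+1)}=e^{-a\ell_e}\,\frac{y^{(r)}_{e_1}+y^{(r)}_{e_2}}{1+y^{(r)}_{e_1}y^{(r)}_{e_2}}.\tag{4}$$
Let $B_r$ be the ball of radius $r$ at the root, and let $b^{(r)}=\mathbb P(\sigma=1\mid\text{lengths in }B_r)$. Then $b^{(r)}\to b$ almost surely. Write $y_1,y_2,y_3$ for the values of $y^{(r)}$ on the root edges, with the distinguished edge first. Appendix C.1 shows that
$$b^{(r)}=\frac{y_1(y_2+y_3)}{1+y_1y_2+y_1y_3+y_2y_3}.\tag{5}$$

**Proposition 9.** The limits $h_e=\lim_r\ln y_e^{(r)}$ exist almost surely in $[-\infty,\infty]$. If $a\le-2$, then $b=\sigma$ almost surely. If $a>-2$, then $\mathbb E|h_e|<\infty$ and $0<b<1$ almost surely.

### 6.2 Local structure of the core

Let $v_1,v_2,\dots$ be a uniform ordering of $[n]$. Put $P^k=(v_1,\dots,v_k)$ and $G^k=G_0\cup P^k$, where $k=K+O(s)$. Adding the edge $e_*=v_1v_k$ turns $P^k$ into a cycle $C$, and $G^k$ into a graph $G^+$.

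The *core* of a graph is its largest subgraph of minimum degree at least two. Its *kernel vertices* are those of core degree at least three. A *kernel edge* is a path or cycle of the core whose ends are kernel vertices and whose interior vertices have core degree two. Its length $\ell_e$ is its number of edges divided by $s$. Its state is $1$ if it lies in $C$, and $0$ otherwise.

An *$r$-pattern* is a tree obtained from $B_r$ by subdividing edges and attaching two pendant edges to each leaf. The pendant edges are *stubs*, and their free ends are *tips*. A copy of a pattern is *exact* if it lies in the core and its non-tip vertices meet no other core edge. A vertex is *$(r,A)$-regular* if it is the centre of an exact $r$-pattern whose subdivided edges have lengths in $[1/A,A]$.

**Lemma 10.** Fix $r\ge1$ and $A>1$. Let $f$ be a bounded, almost everywhere continuous function of the states and lengths on $B_r$, invariant under automorphisms. In both $G^+$ and $G^k$,
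$$\frac1N\sum_{v\ (r,A)\text{-regular}}f(v)\longrightarrow\kappa\,\mathbb E\big[f;\ \text{all lengths in }B_r\text{ lie in }[1/A,A]\big]\quad\text{in probability}.$$

Let $A_n\le N$ tend to infinity sufficiently slowly. Let $V$ be the set of $(1,A_n)$-regular vertices of $G^+$. Let $W$ be the graph on $V$ formed by the kernel edges with both ends in $V$, omitting the one that contains $e_*$. It has maximum degree at most three.

All kernel vertices within kernel distance $r$ of an $(r+1,A)$-regular vertex are $(1,A)$-regular. Lemma 10 and a diagonal argument therefore give, in probability,
$$|V|/N\to\kappa,\qquad W\text{ with its states and lengths converges locally to }\mathcal T_a.\tag{6}$$
They also give $\sum_{e\in W}\ell_e^2=O(N)$ with high probability. Local convergence means here that, for every $r$, the empirical law of the marked $r$-balls converges.

### 6.3 Relaxing the global constraints

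We will reveal the endpoints of the line to the observer. Knowing both the endpoints and the exact length could be too informative when $N$ grows slowly, so we first randomize the length. Put $w=\lceil s/N\rceil$ and take $k$ uniform in $\{K,\dots,K+w-1\}$.

**Lemma 11.** Uniformly over estimators,
$$\mathbb E|\hat{\mathcal K}(G^K)\cap P^K|\le\mathbb E|\hat{\mathcal K}(G^k)\cap P^k|+o(K).$$

**Definition 12.** The side information $\Xi$ consists of $G^k$, the two endpoints of $P^k$, and the edges of $P^k$ that are not on an edge of $W$. Let $\nu$ be the conditional law of $(\sigma_e)_{e\in W}$ given $\Xi$. Let $\mu$ be the law proportional to $\prod_{e\in W}\lambda^{-s\ell_e\sigma_e}$ on those configurations which, together with the part of $C$ outside $W$, give every vertex an even degree.

Both $W$ and $\mu$ are determined by $\Xi$. The measure $\mu$ imposes no constraint on connectivity or total length.

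**Lemma 13.** $\mathrm{KL}(\nu\|\mu)/N\to0$ in probability.

### 6.4 Stability of the marginals

The next statement is deterministic.

**Proposition 14.** Let $a>-2$. Let $W$ be a sequence of graphs of maximum degree at most three, on vertex sets $V$, with edge lengths satisfying $\sum_e\ell_e^2=O(|V|)$. Suppose that $W$ with its lengths converges locally to $\mathcal T_a$ with its states forgotten.

Prescribe a parity at each vertex, even at every vertex of degree three, and suppose that these constraints have a solution. Let $\mu(\sigma)\propto\exp\sum_e\gamma_e\sigma_e$ on the solutions, where $\gamma_e=-a_n\ell_e$ and $a_n\to a$.

If $\mathrm{KL}(\nu\|\mu)=o(|V|)$ and $\nu_e=\nu(\sigma_e=1)$, then the empirical law of $(\ell_e,\nu_e)_{e\in W}$ converges to the law of $(\ell,b)$.

### 6.5 Proof of Theorem 2

**Values of $q$.** Thresholding $b$, with a fractional value at the threshold, shows that for finite $a$
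$$q(a)=\max\Big\{\tfrac{3\kappa}2\mathbb E[\ell b\,\varphi(b)]\ :\ 0\le\varphi\le1,\ \tfrac{3\kappa}2\mathbb E[\ell\varphi(b)]\le1\Big\}.\tag{7}$$
By (3) and Proposition 9, $q(a)=1$ if and only if $a\le-2$. A constant $\varphi$ gives $q(a)\ge1/(1+\rho^2)$. At $a=0$ we have $\rho=1$, $y^{(r)}\equiv1$ and $b=1/2$, so $q(0)=1/2$.

For $a>0$, induction in (4) gives $y_e:=e^{h_e}\le1$. Let $u=(y_{e_1}+y_{e_2})/(1+y_{e_1}y_{e_2})\le1$ and $\bar u=\mathbb E[u\mid\sigma_e=1]$. Appendix C.1 gives $\mathbb E[y_e\mid\sigma_e=0]\le1/\rho$. Hence
$$\bar u\le\frac{\rho}{\rho+a}\bar u+\frac1\rho,\qquad\text{so}\qquad \bar u\le\frac{\rho+a}{a\rho}\le\frac3{2a}.$$
By (5), $b\le uu'$, where $u,u'$ come from the two ends of the edge. Given $\sigma=1$, these are independent of each other and of $\ell$, and each has mean $\bar u$. Cauchy–Schwarz in (7) now yields
$$q(a)^2\le\tfrac{3\kappa}2\mathbb E[\ell b^2]=\tfrac{3\kappa}2\mathbb E[\ell\sigma b]\le\bar u^2 .$$
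Thus $q(a)\to0$ as $a\to\infty$.

**The algorithm, for finite $a$.** Fix $\delta>0$. By (7) and $b^{(r)}\to b$, we can choose a continuous $\varphi:[0,1]\to[0,1]$ and constants $r,A$ such that
$$\tfrac{3\kappa}2\mathbb E[\ell\varphi(b^{(r)});\mathcal A]<1,\qquad \tfrac{3\kappa}2\mathbb E[\ell\sigma\varphi(b^{(r)});\mathcal A]>q(a)-\delta .$$
Here $\mathcal A$ is the event that all lengths in $B_r$ lie in $[1/A,A]$.

Compute the core of $G$. At each $(r,A)$-regular vertex, compute $b^{(r)}$ for its three kernel edges from (4) and (5). Select each interior vertex in the nearer half of such an edge independently with probability $\varphi(b^{(r)})$.

By Lemma 10, with high probability fewer than $K$ vertices are selected. The number of planted ones, divided by $K$, converges in probability to a limit greater than $q(a)-\delta$. Pad the set to size $K$.

**The upper bound, for finite $a$.** We may assume $a>-2$. By Lemma 11 we may work with $G^k$, and we condition on $\Xi$. The number of vertices of $P^k$ that are not interior to an edge of $W$ is
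$$k-\sum_{e\in W}\sigma_e(s\ell_e-1).$$
By (3), (6) and the bound on $\sum\ell_e^2$, this is $o(K)$ in probability, and hence in mean.

A vertex interior to $e\in W$ is planted with conditional probability $\nu_e\le\theta+(\nu_e-\theta)^+$. So the conditional mean number of such planted vertices in $\hat{\mathcal K}$ is at most
$$K\min\Big\{1,\ \theta+\frac1N\sum_{e\in W}\ell_e(\nu_e-\theta)^+\Big\}.$$
By Section 6.2 and Lemma 13, every subsequence has a further subsequence along which the hypotheses of Proposition 14 hold almost surely, with $a_n=s\ln\lambda$. The second entry of the minimum therefore converges in probability to $\theta+\frac{3\kappa}2\mathbb E[\ell(b-\theta)^+]$. Bounded convergence and minimization over $\theta$ give $\limsup\mathrm{ov}^*/K\le q(a)$.

**Infinite $a$, monotonicity and continuity.** The observer can increase $\lambda$ by adding independent random edges. Hence $\mathrm{ov}^*$ is nonincreasing in $\lambda$, and $q$ is nonincreasing.

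If $a=-\infty$, add edges to reach $\lambda=1-2/s$ and run the algorithm above. If $a=+\infty$, then $\limsup\mathrm{ov}^*/K\le q(a')$ for every finite $a'$, so the limit is zero.

Finally, let $a_j\to a\in\mathbb R$. Take $K=\lfloor\sqrt n\rfloor$, and set $\varepsilon s=a_j$ on successive, sufficiently long blocks of values of $n$. The convergence just proved forces $q(a_j)\to q(a)$. ∎

## Appendix A. Proof of preliminary results

### A.1 Proof of Lemma 4

We have $M=\mathbb E_\pi\prod_{e\in\pi}(\mathbf 1_{e\in G}/p)$. Write $\mathbf 1_{e\in G}/p=1+\sqrt{1/p-1}\,\chi_e$. Under $\mathbb P_0$, the $\chi_e$ are independent, centred and of variance one. Expand both products and use orthogonality. ∎

### A.2 Proof of Lemma 5

Put $\bar\lambda=-n\ln(1-p)=\lambda+O(1/n)$, and fix a vertex $v$. For each $u$, consider the event that $vu$ is an edge and $u$ starts a $j$-edge path avoiding $v$. These events are increasing, and each has probability at most $p\psi_j$. Harris's inequality gives
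$$\psi_{j+1}\le1-(1-p\psi_j)^n\le1-e^{-\bar\lambda\psi_j}\le\frac{\bar\lambda\psi_j}{1+\bar\lambda\psi_j/2}.$$
Taking reciprocals and iterating yields $1/\psi_j\ge\frac12\sum_{i=0}^{j-1}\bar\lambda^{-i}$. Both claims follow. ∎

### A.3 Proof of Lemma 6

First take $U'\subset S$ of size $d$, with $d/s\to u'>0$. We show that $U'$ is entirely dead with probability tending to $e^{-\rho u'}$.

Put $n'=n-|S|$ and $t=d+m$. By the formula for rooted forests, the probability that $U'$ is dead and its components contain $m$ further vertices is
$$\binom{n'}m\,d\,t^{m-1}p^m(1-p)^{t(n-t)+\binom t2-m}.$$
For fixed $B$, uniformly in $m\le Bs^2$, this equals
$$(1+o(1))\,(1-K/n)^m\,\frac{d\,t^{m-1}\lambda^me^{-\lambda t}}{m!}.\tag{8}$$
Indeed, the quadratic terms in the logarithm combine to $\lambda t^2/(2n)-m^2/(2n')=O(s^3/n)$. The remaining errors are $O(s^3/n+s^6/n^2)$, and $s^3/n=1/(2N)\to0$.

The last fraction in (8) is the probability that a Poisson$(\lambda)$ Galton–Watson forest with $d$ roots has $m$ other vertices. So the terms of (8) with $m>Bs^2$, without the factor $1+o(1)$, sum to at most $e^{-B/2}$.

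The true tail is at most $e^{-B/2}+o(1)$ as well. Given their number, the further vertices in the components of $U'$ form a uniform subset of $[n]\setminus U'$, and they must avoid $S$.

The generating function of the Galton–Watson forest now shows that the required probability is $(1-x)^d+o(1)$, where $x\in(0,1)$ is the unique solution of
$$-\ln(1-x)=\lambda\big(x+(1-x)K/n\big).$$
Substitute $x=\xi/s$ and $K/n=1/(2s^2)$. The limiting equation is $\xi^2=2a\xi+1$, so $sx\to\rho$. This proves the claim.

Now let $Y$ count the alive vertices in $U=U_0\cup U_1$, and fix $z\in(0,1)$. A uniform subset of $U$ of size $\lfloor z|U|\rfloor$ is dead with probability $\mathbb E(1-z)^Y+o(1)$. By the claim, this tends to $e^{-\rho uz}$. Hence $Y$ converges in law to Poisson$(\rho u)$. By exchangeability, the probability in the lemma is $\mathbb P(Y=j)/\binom{|U|}j$, which has the stated asymptotics. ∎

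## Appendix B. Detailed proofs for detection and short lines

### B.1 Proof of Lemma 7

In case 1, $K\le K^*=O(\ln(|\varepsilon|^3n)/|\varepsilon|)$, which is both $o(n^{1/3})$ and $o(n\varepsilon^2)$. So $K=o(\sqrt n)$ in all three cases.

A $K$-path has $\binom{m-1}{r-1}\binom{K-m}r$ edge subsets with $m$ edges and $r$ components. Each lies in an independent uniform $K$-path with probability $2^rr!\binom{K-m}r/(n)_{m+r}$. Lemma 4 gives
$$\mathbb E_0L^2-1\le(1+o(1))\sum_{m=1}^{K-1}\sum_{r\ge1}\lambda^{-m}\binom{m-1}{r-1}\frac1{r!}\Big(\frac{2(K-m)^2}n\Big)^r.$$

In case 3, use $\sum_{m\ge1}\lambda^{-m}\binom{m-1}{r-1}=\varepsilon^{-r}$. The double sum is at most $e^{2K^2/(\varepsilon n)}-1\to0$.

In case 2, $\lambda^{-m}=O(1)$ and $\sum_{m<K}\binom{m-1}{r-1}\le K^r$. The double sum is $O(e^{2K^3/n}-1)\to0$.

In case 1, put $j=K-m$. The double sum is at most
$$\lambda^{-K}\sum_{j\ge1}\lambda^j\frac{2j^2}n\sum_{r\ge0}\frac{(2Kj^2/n)^r}{r!^2}\le\frac{2\lambda^{-K}}n\sum_{j\ge1}j^2e^{-j|\varepsilon|+2j\sqrt{2K/n}}.$$
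Since $\sqrt{K/n}=o(|\varepsilon|)$, this is $O(\lambda^{-K}/(n|\varepsilon|^3))=O(\lambda^{K^*-K})\to0$. ∎

### B.2 Proof of Lemma 8

Let $d=\lceil1/|\varepsilon|\rceil$ and $j=\lfloor(K-d)/2\rfloor$. A $K$-path contains at least $d$ vertices that start two edge-disjoint $j$-edge paths. By the van den Berg–Kesten inequality, the expected number of such vertices in $G_0$ is at most $n\psi_j^2$. Markov's inequality, Lemma 5 and $\lambda^{-d}=O(1)$ give
$$\mathbb P_0(X>0)\le n\psi_j^2/d=O(n|\varepsilon|^3\lambda^K).\qquad∎$$

### B.3 The tests in Theorem 1

Let $\mathrm{rk}(G)$ be the largest cycle rank of a component of $G$. Let $\mathcal C_1$ be the largest component of $G_0$. We use three known facts.

- **(F1)** If $\varepsilon^3n\to-\infty$, then $\mathrm{rk}(G_0)\le1$ with high probability [JLR, Chapter 5].
- **(F2)** If $\varepsilon^3n=O(1)$, then $\mathrm{rk}(G_0)$ and $n^{2/3}/|\mathcal C_1|$ are bounded in probability [LPW; JLR, Chapter 5].
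- **(F3)** Suppose $\varepsilon\to0$ and $\varepsilon^3n\to\infty$. Then $|\mathcal C_1|=(2+o_{\mathbb P}(1))\varepsilon n$, and with high probability every other component has rank at most one [JLR, Chapter 5]. The rank of $\mathcal C_1$ is $r_n+O_{\mathbb P}(\sqrt{\varepsilon^3n})$ for an explicit deterministic $r_n\sim\frac23\varepsilon^3n$ [PW; BR].

In case 1, decide $\mathbb P_1$ if $\mathrm{rk}(G)\ge2$ or if $G$ contains a $K$-path. When $\mathrm{rk}(G)\le1$, the second condition can be checked in polynomial time. The test is correct by (F1) and Lemma 8.

For the other cases, let $m=|\mathcal K\cap\mathcal C_1|$. If $m\ge1$, then $P$ meets at most $K-m+1$ components of $G_0$. The component of $G$ containing $P$ therefore has rank at least
$$\mathrm{rk}(\mathcal C_1)+m-1-|E(P)\cap E(G_0)|.$$
The last term has bounded mean. Given $G_0$, the variable $m$ is hypergeometric with mean $K|\mathcal C_1|/n$.

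In case 2, (F2) shows that the test $\mathrm{rk}(G)>(K/n^{1/3})^{1/2}$ succeeds. In case 3 with $\varepsilon\to0$, we have $m=(2+o_{\mathbb P}(1))\varepsilon K$ and $\varepsilon K\gg\sqrt{\varepsilon^3n}$. By (F3), the test $\mathrm{rk}(G)>r_n+\varepsilon K$ succeeds. If $\varepsilon$ has a positive limit, then $K\gg\sqrt n$ and counting edges suffices, as in [MST]. ∎

### B.4 Proof of Theorem 3

The first statement follows an argument of [MST]. Let $I$ count the ordered pairs of $K$-paths in $G$ that share a vertex. Since $K=o(\sqrt n)$, vertex-disjoint pairs contribute $1-o(1)$ to $\mathbb E_0L^2$. Lemma 7 then gives $\mathbb E_0I=o((\mathbb E_0X)^2)$.

Let $P'$ be a sample from the posterior, which is uniform on the $K$-paths of $G$. Then
$$\mathbb P_1(P\text{ meets }P')=\mathbb E_1[I/X^2]\le\mathbb P_1(L<1/2)+2\,\mathbb E_0I/(\mathbb E_0X)^2\to0 .$$
Hence $\mathbb E_1\sum_v\mathbb P_1(v\in\mathcal K\mid G)^2=o(K)$. Cauchy–Schwarz gives $\mathrm{ov}^*=o(K)$.

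For the second statement, fix $\delta>0$. With high probability, $G_0$ contains none of the following.

- A path joining two vertices of $P$. Their expected number is $O(K^2/(n|\varepsilon|))=o(1)$.
- A cycle with a possibly empty path leading to $P$. Their expected number is $O(K/(n\varepsilon^2))=o(1)$.
- A path with $\lceil\delta K\rceil$ edges starting on $P$. By Lemma 5, this has probability $O(K|\varepsilon|e^{-\delta K|\varepsilon|})=o(1)$.
- A $K$-path, by Lemma 8.

The component of $P$ is then a tree. A longest path among the tree components of $G$ has at least $K$ vertices, and at most $2\delta K$ of them lie outside $P$. Return any $K$ of its vertices. ∎

## Appendix C. Detailed proofs for long lines

### C.1 Proof of Proposition 9

**Likelihood ratios.** Consider the lengths in the first $r$ levels of the subtree that begins with an edge $e$. Let $Q_r^1$ be their law given $\sigma_e=1$. Let $Q_r^0$ be $\rho$ times their law given $\sigma_e=0$. Then
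$$\begin{aligned}Q^0_{r+1}&=e^{-(\rho-a)\ell}d\ell\otimes\tfrac12(Q_r^0\otimes Q_r^0+Q_r^1\otimes Q_r^1),\\ Q^1_{r+1}&=e^{-\rho\ell}d\ell\otimes\tfrac12(Q_r^0\otimes Q_r^1+Q_r^1\otimes Q_r^0).\end{aligned}\tag{9}$$
It follows that $y_e^{(r)}=dQ_r^1/dQ_r^0$. Bayes' formula at the root gives (5).

In state $0$, $y^{(r)}_e$ is a nonnegative martingale of mean $1/\rho$. In state $1$, its reciprocal is a nonnegative martingale. Thus $h_e$ exists, with $h_e<\infty$ in state $0$ and $h_e>-\infty$ in state $1$. With $z(x)=(1-e^x)/(1+e^x)$, the recursion becomes
$$z(h_e+a\ell_e)=z(h_{e_1})\,z(h_{e_2}).\tag{10}$$

**A dichotomy.** Let $f_i=\mathbb P(|h_e|=\infty\mid\sigma_e=i)$. By (10),
$$f_1=f_0f_1,\qquad f_0=\frac{\rho^2f_0^2+f_1^2}{\rho^2+1}.$$
The only solutions in $[0,1]^2$ are $(1,1)$ and $(0,0)$. In the first, *frozen* case, the lengths determine the states and $b=\sigma$. In the second, *finite* case, (5) gives $0<b<1$.

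In the finite case, put $F(x)=\max_i\mathbb P(|h_e|>x\mid\sigma_e=i)$. By (10), $|h_e|\le|a|\ell_e+\min(|h_{e_1}|,|h_{e_2}|)$. Hence $F(2x)\le F(x)^2+e^{-cx}$ for some $c>0$. Since $F\to0$, we have $F(2x)\le F(x)/4+e^{-cx}$ for large $x$. Integrating over bounded intervals gives $\mathbb E|h_e|<\infty$.

It remains to decide which case occurs. Set
$$\Lambda=\frac{\rho+1}{\rho-a/2}.$$
The denominator is positive, and $\Lambda>1$ if and only if $a>-2$.

**The finite case requires $\Lambda>1$.** In this case the limiting measures satisfy $Q^1=yQ^0$ with $0<y<\infty$. Put $\beta=\int\sqrt y\,dQ^0\in(0,\infty)$. By (9),
$$\beta=\frac1{2(\rho-a/2)}\iint\sqrt{(y_1+y_2)(1+y_1y_2)}\;dQ^0dQ^0 .$$
The integrand is strictly smaller than $\sqrt{y_1}(1+y_2)+\sqrt{y_2}(1+y_1)$. Since $\int(1+y)\,dQ^0=\rho+1$, we obtain $\beta<\Lambda\beta$.

**The frozen case requires $\Lambda\le1$.** Let $\omega=Q_r^0\wedge Q_r^1$, with mass $\zeta_r=\int\min(1,y^{(r)})\,dQ_r^0>0$. In the frozen case $\zeta_r\to0$.

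Write $Q_r^i=\omega+\alpha^i$. Iterate (9) $j$ times and expand over the $2^j$ subtrees at the bottom. Retain only the terms in which exactly one of these subtrees carries $\omega$. Group them by the position of that subtree and by the states of the $j$ side branches along the path leading to it.

Each group occurs in both $Q_{r+j}^0$ and $Q^1_{r+j}$, with opposite states along the path and identical factors elsewhere. If $\sigma_1=0,\sigma_2,\dots,\sigma_j$ are the path states in $Q^0_{r+j}$, the two densities of the path lengths are
$$2^{-j}e^{-(\rho-a/2)\sum_i\ell_i}\,e^{\pm S/2},\qquad S=a\sum_{i=1}^j(-1)^{\sigma_i}\ell_i .$$
A side branch in state $0$ has mass $\rho-O_j(\zeta_r)$ and preserves the path state. One in state $1$ has mass $1-O_j(\zeta_r)$ and flips it. Summing the common parts over all groups gives
$$\zeta_{r+j}\ge(1-O_j(\zeta_r))\,\zeta_r\,\Lambda^j\,\mathbb Ee^{-|S|/2}.$$
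In this expectation the $\ell_i$ are independent exponentials of rate $\rho-a/2$, and the state flips independently with probability $1/(\rho+1)$ at each step.

The signs have geometrically decaying correlations, so $\mathbb ES^2=O(j)$. Jensen's inequality gives $\mathbb Ee^{-|S|/2}\ge e^{-O(\sqrt j)}$. If $\Lambda>1$, we can therefore fix $j$ so that $\zeta_{r+j}\ge2\zeta_r$ for all large $r$. This contradicts $\zeta_r\to0$. ∎

### C.2 Proof of Lemma 10

**Exact copies.** We first work in $G^+$ and condition on $C$. In an exact copy $T$ of a pattern, give state $1$ to the edges of $C$. States are constant along subdivided edges and have even sum at every non-tip. So the edges of state $1$ form $j$ disjoint tip-to-tip paths, and all other non-tips lie outside $C$.

Let $d$ be the number of vertices of $B_r$. There are $d-1$ subdivided edges and $d+2$ stubs. The number of stubs of state $0$ is $j_0=d+2-2j$.

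Fix a placement of this form with $T\subset G^+$. Put $S=V(T)\cup V(C)$ and $G^-=G_0\setminus(E(T)\cup E(C))$. We claim that $T$ is exact if and only if, in $G^-$, all non-tips are dead and all tips outside $C$ are alive.

If these conditions hold, each tip outside $C$ has a path to a cycle, to another tip or to $C$. Together with $T$ and $C$, these paths and cycles form a graph of minimum degree at least two. Only trees hang from the non-tips, so $T$ is exact. Conversely, a dead tip outside $C$ is not in the core. If $T$ lies in the core, an alive non-tip meets a further core edge. This proves the claim.

Replacing $G^-$ by a fresh copy of $\mathcal G(n,p)$ multiplies the probability of these conditions by $(1-p)^{|E(T)|}=1-o(1)$. Indeed, the conditions then force every pair in $E(T)$ to be absent, while the pairs in $E(C)\setminus E(T)$ do not affect them. So Lemma 6 applies. The conditions on $G^-$ are also independent of the presence of $T$.

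**First moment.** Fix the states and lengths, and suppose first that all tips of state-$0$ stubs lie outside $C$. There are $(1+o(1))(2K)^j$ ways to place the $j$ paths on $C$. Placing the other vertices and requiring the edges of state $0$ contributes
$$(1+o(1))\,n^{1-j}\exp\Big(a\sum_e(1-\sigma_e)\ell_e\Big).$$
Exactness contributes $(1+o(1))(\rho/s)^{j_0}e^{-\rho\sum_e\ell_e}$. As $2K/n=s^{-2}$, the expected number of labelled exact copies is
$$(1+o(1))\,n\,s^{-(d+2)}\rho^{j_0}\prod_ee^{-(\rho-a(1-\sigma_e))\ell_e},\tag{11}$$
uniformly over lengths in $[1/A,A]$. Placing the tip of a state-$0$ stub on $C$ replaces a factor $np\rho/s$ by $O(Kp)=O(s^{-2})$, so such placements are negligible.

Summing (11) over lengths gives a Riemann sum with prefactor $ns^{-(d+2)}s^{d-1}=2N$. Each regular vertex corresponds to $6\cdot2^{d-1}$ labelled copies. In $\mathcal T_a$, the density of the same states and lengths telescopes to
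$$\frac{\rho^{j_0}}{\rho(\rho^2+3)\,2^{d-1}}\prod_ee^{-(\rho-a(1-\sigma_e))\ell_e}.$$
The ratio is $\kappa N$, which proves convergence of expectations.

**Concentration.** We may assume $0\le f\le1$. Let $Y$ be the sum in the lemma. For $A'>A$, let $Y'$ be its restriction to the vertices that are also $(r+1,A')$-regular. By the first moment computation, $\limsup_n\mathbb E(Y-Y')/N\to0$ as $A'\to\infty$.

All vertices in the $r$-patterns counted by $Y'$ have core degree at most three. Each such pattern therefore meets only $O_r(1)$ others. The computation of (11), applied to two vertex-disjoint patterns, gives the product of the two expressions. Hence $\mathbb EY'^2\le(\mathbb EY)^2+o(N^2)$. Apply Chebyshev's inequality to $Y'$ and let $A'\to\infty$.

**Removing $e_*$.** Deleting one edge and pruning removes from the core either a cycle component or at most two kernel edges. At most two remaining vertices change core degree. A given vertex is a non-tip of only $O_r(1)$ exact patterns. So the exact $r$-patterns of $G^k$ and $G^+$ differ in $O_r(1)$ members. ∎

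### C.3 Proof of Lemma 11

If $s\le N$, then $w=1$ and there is nothing to prove. Otherwise put $J=\lceil s/\sqrt N\rceil$. Then $J\to\infty$ and $w\ll J\ll s$.

Condition on $P^{K-J}$. The rest of $P^k$ is a uniform path $\pi_m$ with $m\in[J,J+w)$ edges, starting at $v_{K-J}$ and otherwise using the $n_1=n-K+J$ unused vertices. Let $M_m$ be the likelihood ratio of $G_0\cup\pi_m$ with respect to $G_0$. We claim that, uniformly in $m,m'\in[J,J+w)$,
$$\mathbb E_0[M_mM_{m'}]=(1+o(1))J.\tag{12}$$

By Lemma 4 and symmetry, we may fix $\pi_m$ and sum $(1/p-1)^{|F|}\,\mathbb P(F\subset\pi_{m'})$ over $F\subset\pi_m$. Such an $F$ consists of a possibly empty initial segment and $r$ further components. Uniformly in $i\le2J$, we have $\lambda^i\sim1$ and $(n_1)_i\sim n^i$.

The terms with $r=0$ sum to $\sum_{i\le\min(m,m')}(1/p-1)^i/(n_1)_i\sim J$. For $r\ge1$, there are at most $(m+1)m^{2r}$ sets $F$, and each has $\mathbb P(F\subset\pi_{m'})\le(2m')^r/(n_1)_{|F|+r}$. These terms contribute $O(J)\sum_{r\ge1}(16J^3/n)^r=o(J)$. This proves (12).

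Both $M_m$ and $M_J$ vanish unless $v_{K-J}$ starts a $J$-edge path. By Cauchy–Schwarz, Lemma 5 and (12),
$$\mathbb E_0|M_m-M_J|\le\sqrt{\psi_J\,\mathbb E_0(M_m-M_J)^2}=o(1).$$
So $(G^K,P^{K-J})$ and $(G^k,P^{K-J})$ are at total variation distance $o(1)$. Since $J=o(K)$, the lemma follows. ∎

### C.4 Proof of Lemma 13

Condition on the two endpoints, which are independent of $k$. For a path $Q$ between them with an admissible number $|Q|$ of edges,
$$\mathbb P(P^k=Q,\ G^k=g)=\mathbb P_0(g)\,\mathbf 1_{Q\subset g}\,f(Q),\qquad f(Q)=\frac{p^{-|Q|}}{w\,(n-2)_{|Q|-1}}\le\lambda^{-|Q|}\,\frac nw\,e^{O(K^2/n)} .$$

Let $\xi$ be a possible value, given $g$, of the part of $P^k$ outside $W$. Let $F(g,\xi)$ be the sum of $f(Q)$ over the compatible paths. Let $Z(g,\xi)=\sum_H\lambda^{-|H|}$, where $H$ ranges over the unions of $\xi$ with edges of $W$ for which $H+e_*$ has all degrees even. Here $|H|$ counts edges of $g$. At the planted configuration $\sigma$,
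$$\frac{\nu(\sigma)}{\mu(\sigma)}\le\frac nw\,e^{O(K^2/n)}\,\frac{Z(g,\xi)}{F(g,\xi)}.\tag{13}$$

Let $\mathcal E=\{|V|\le N^2\}$, an event of probability $1-o(1)$ that is determined by $g$ and the endpoints. Vertices on edges of $W$ have core degree at most three, and elsewhere $H+e_*$ agrees with $C$. So $H+e_*$ is a disjoint union of cycles.

Thus $H$ consists of a path between the endpoints and some cycles. Each cycle uses an edge of $W$, since $\xi$ is acyclic, and so has at least $s/A_n\ge s/N$ edges. On $\mathcal E$ we also have $|H|\le3N^3s$.

Given $g$, each $H$ arises from only one $\xi$, and $\mathbb P_0(H\subset G)\lambda^{-|H|}=n^{-|H|}$. There are at most $n^{i-1}$ paths with $i$ edges between the endpoints, and at most $n^i/(2i)$ cycles of length $i$. Therefore
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\frac ZF\Big]=\mathbb E_0\Big[\mathbf 1_{\mathcal E}\sum_\xi Z(G,\xi)\Big]\le\frac{3N^3s}n\exp\Big(\sum_{s/N\le i\le3N^3s}\frac1{2i}\Big)=O\Big(\frac{N^5s}n\Big).$$
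Combine this with (13), the bound $s/w\le N$ and Jensen's inequality:
$$\mathbb E[\mathbf 1_{\mathcal E}\,\mathrm{KL}(\nu\|\mu)]=O(\ln N+K^2/n).$$
Since $K^2/n=N/(2s)$, this is $o(N)$. Markov's inequality concludes the proof. ∎

### C.5 Proof of Proposition 14

For $\eta\in(0,1/2]$, $\tau\in(0,1]$ and $t\in[-\tau,\tau]^W$, define a law on all of $\{0,1\}^W$ by
$$\mu_{\eta,t}(\sigma)=\frac1{Z_{\eta,t}}\;\eta^{\#\{\text{violated parities}\}}\exp\sum_e(\gamma_e+t_e)\sigma_e .$$
Let $m^{\eta,t}_e$ be its marginals, and let $Z$ be the normalizing constant of $\mu$.

**Step 1: softening costs little.** We show that
$$\lim_{\eta\to0}\limsup_n|V|^{-1}\ln(Z_{\eta,0}/Z)=0.\tag{14}$$

Fix $r$ and $B$. Let $S\subset V$ be a maximal set with pairwise distances greater than $2r$. Its $r$-balls are disjoint, so local convergence gives $|S|\le(2^{-r}+o(1))|V|$.

Every vertex is within distance $2r$ of $S$. The points of $S$ in each component can therefore be linked in a tree by paths of at most $4r+1$ edges. This uses at most $(4r+1)|S|$ edges in total.

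The set $D$ of parities violated by a configuration has even size in each component, because a solution exists. Add to the linking paths a shortest path from each point of $D$ to $S$. The resulting graph contains an edge set $J_D$ whose odd-degree vertices are exactly $D$. Since $\sum\gamma_e^2=O(|V|)$,
$$\sum_{e\in J_D}|\gamma_e|\le B(4r+1)|S|+2rB|D|+O(|V|/B).$$
Flipping $J_D$ maps the configurations with violated set $D$ injectively to solutions. Summing over $D$ gives
$$0\le\ln(Z_{\eta,0}/Z)\le B(4r+1)|S|+O(|V|/B)+|V|\,\eta e^{2rB}.$$
Let $n\to\infty$, $\eta\to0$, $r\to\infty$ and $B\to\infty$, in that order. This proves (14).

**Step 2: belief propagation computes the softened marginals.** Put $\vartheta=(1-\eta)/(1+\eta)$. For $e=uv$, the message equations in log-odds form are
$$g_{e\to u}=g_{v\to e}+\gamma_e+t_e,\qquad z(g_{v\to e})=\pm\vartheta\prod_{e'\ni v,\ e'\neq e}z(g_{e'\to v}),$$
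with the plus sign for even parity. Every outgoing message $g_{v\to e}$ has absolute value at most $\ln(1/\eta)$.

At a vertex of degree three, write the output as $\Psi_\eta(x_1,x_2)$ and put $z_i=z(x_i)$. For $0\le\eta\le1/2$ and finite inputs,
$$|\partial_1\Psi_\eta|+|\partial_2\Psi_\eta|=\vartheta\,\frac{|z_2|(1-z_1^2)+|z_1|(1-z_2^2)}{1-\vartheta^2z_1^2z_2^2}\le\vartheta\,\frac{|z_1|+|z_2|}{1+|z_1z_2|}<\vartheta.\tag{15}$$
At vertices of smaller degree, the corresponding sum is at most $\vartheta$. For $\eta>0$ the message map is thus a contraction in the supremum norm, and it has a unique fixed point $g$.

Suppose the $r$-neighbourhood of $e$ is a tree. Conditionally on the states outside it, the marginal of $e$ is computed by the same equations with different boundary messages. By contraction, uniformly in $t$, $m^{\eta,t}_e$ is within $O_\eta(\vartheta^r)$ of the number $m_e$ whose log-odds are $g_{u\to e}+g_{v\to e}+\gamma_e+t_e$. Local convergence gives
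$$\sum_e|m_e^{\eta,t}-m_e|=o(|V|).\tag{16}$$

**Step 3: a vertex inequality.** For $x\in\mathbb R^3$, consider the law on $\{0,1\}^3$ with weights $e^{\langle x,\sigma\rangle}$, multiplied by $\eta$ on odd configurations. Let $M^\eta(x)$ be its mean and $\Sigma$ its covariance matrix. Let $\Delta$ be the diagonal part of $\Sigma$.

For $\{i,j,l\}=\{1,2,3\}$, the log-odds of $M_i^\eta(x)$ are $x_i+\Psi_\eta(x_j,x_l)$. Define
$$R_i^\eta(x)=x_i-\Psi_\eta(x_j,x_l).$$
We claim that, for all $x,x'$ and all $\eta\in(0,1/2]$,
$$\big\langle M^\eta(x)-M^\eta(x'),\,R^\eta(x)-R^\eta(x')\big\rangle\ge c(x')\,|M^\eta(x)-M^\eta(x')|^2,\tag{17}$$
where $c$ does not depend on $\eta$ and is bounded away from zero on compact sets.

The mean map $M^\eta$ is a diffeomorphism onto $(0,1)^3$, with Jacobian $\Sigma$. As a function of $m=M^\eta(x)$, the vector $R^\eta=2x-\operatorname{logit}m$ has Jacobian $2\Sigma^{-1}-\Delta^{-1}$.

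By (15), the absolute row sums of $\Delta^{-1}\Sigma-I$ are less than one. So the eigenvalues of $\Delta^{-1/2}\Sigma\Delta^{-1/2}$ lie in $(0,2)$, and $2\Sigma^{-1}-\Delta^{-1}$ is positive definite. This also holds at $\eta=0$. By compactness, both $\Sigma$ and $2\Sigma^{-1}-\Delta^{-1}$ are at least $c_1I$ on the unit ball around $x'$. Here $c_1>0$ is uniform in $\eta\in[0,1/2]$ and in $x'$ ranging over a compact set.

The image of this ball under $M^\eta$ contains the ball of radius $c_1$ around $m'=M^\eta(x')$. Integrating the Jacobian along the segment from $m'$ to $m$, we find that the left side of (17) is at least $c_1|m-m'|\min(c_1,|m-m'|)$. Since $|m-m'|\le\sqrt3$, this proves (17).

**Step 4: comparison with the tree messages.** Fix $\eta$, $\tau$ and any sequence of fields $t$. Along a subsequence, $W$ marked by $(\ell,t,g)$ and rooted at a uniform vertex has a local limit. Its lengths are distributed as in $\mathcal T_a$, and $\gamma_e=-a\ell_e$ in the limit. Like every such limit, it is invariant under exchanging the root $o$ with a uniform neighbour.

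By Proposition 9, the lengths also define integrable messages $h$ in both directions on every edge. By (10), these solve the message equations with $\eta=0$ and $t=0$. Let $g_v,h_v\in\mathbb R^3$ be the vectors of incoming messages at $v$. For $e=ou$,
$$M_e^\eta(g_o)=M_e^\eta(g_u)=m_e,\qquad M^0_e(h_o)=M^0_e(h_u)=b_e,$$
$$R_e^\eta(g_o)+R_e^\eta(g_u)=2(\gamma_e+t_e),\qquad R^0_e(h_o)+R^0_e(h_u)=2\gamma_e .$$
Exchanging $o$ and $u$ therefore gives
$$\mathbb E\big\langle M^\eta(g_o)-M^0(h_o),\,R^\eta(g_o)-R^0(h_o)\big\rangle=\mathbb E\sum_{e\ni o}(m_e-b_e)t_e\le3\tau.\tag{18}$$

We next replace $M^0(h_o)$ and $R^0(h_o)$ in (18) by $M^\eta(h_o)$ and $R^\eta(h_o)$. Flipping one coordinate shows that the softened vertex law with field $h_o$ gives odd configurations probability at most $\min(1,\eta e^{|h_o|})$. This bounds each coordinate of $M^\eta(h_o)-M^0(h_o)$. We also have
$$|R_e^\eta(g_o)|\le2\ln(1/\eta)+|a|\ell_e+1,\qquad |R^\eta(h_o)|=O(|h_o|).$$
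The replacement thus changes (18) by at most a constant times
$$\mathbb E\Big[\min(1,\eta e^{|h_o|})\Big(1+\ln\frac1\eta+|h_o|+\sum_{e\ni o}\ell_e\Big)+|R^\eta(h_o)-R^0(h_o)|\Big].$$
This expression does not depend on $t$. It tends to zero with $\eta$ by dominated convergence, because $\ln(1/\eta)\min(1,\eta e^x)\le1+x$ for $x\ge0$.

Now (17) gives
$$\mathbb E\big[c(h_o)\,|M^\eta(g_o)-M^\eta(h_o)|^2\big]\le3\tau+o_\eta(1).$$
The law of $h_o$ is fixed and $c(h_o)>0$ almost surely. Consequently, for all such limits,
$$\mathbb E\sum_{e\ni o}|m_e-b_e|\le\delta(\eta,\tau),\qquad\text{where }\delta(\eta,\tau)\to0\text{ as }(\eta,\tau)\to0.\tag{19}$$

**Step 5: transfer to $\nu$.** Fix $r$. For $e\in W$, let $\hat b_e$ be the average of the two values of $b^{(r)}$ computed from its endpoints. Set $\hat b_e=0$ if either $r$-ball is not a copy of $B_r$. Choose $t_e=\tau\,\mathrm{sign}(\nu_e-\hat b_e)$.

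The entropy variational inequality and the convexity of $\ln Z_{\eta,t}$ in $t$ give
$$\sum_et_e\nu_e\le\mathrm{KL}(\nu\|\mu_{\eta,0})+\ln\frac{Z_{\eta,t}}{Z_{\eta,0}}\le\mathrm{KL}(\nu\|\mu)+\ln\frac{Z_{\eta,0}}Z+\sum_et_em_e^{\eta,t}.$$
Subtracting $\sum_et_e\hat b_e$ and dividing by $\tau$ yields
$$\sum_e|\nu_e-\hat b_e|\le\frac1\tau\Big(\mathrm{KL}(\nu\|\mu)+\ln\frac{Z_{\eta,0}}Z\Big)+\sum_e|m_e^{\eta,t}-\hat b_e|.$$
Divide by $|V|$. Let $n\to\infty$, then $\eta\to0$, then $\tau\to0$. By (14), (16) and (19),
$$\limsup_n\frac1{|V|}\sum_e|\nu_e-\hat b_e|\le3\,\mathbb E|b-b^{(r)}|.$$

By local convergence, the empirical law of $(\ell_e,\hat b_e)$ converges to that of a pair $(\ell,\hat b)$ on $\mathcal T_a$ with $\mathbb E|\hat b-b|\le\mathbb E|b^{(r)}-b|$. Since $\mathbb E|b^{(r)}-b|\to0$ as $r\to\infty$, the proposition follows. ∎
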